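\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cone}[1]{\overline{\Gamma}{}^{*}_{#1}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\sign}{sign}

\title{Undecidability of the Sample Complexity Exponent\\
of Treatment Effects under Overlap}
\author{Claude}
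\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of an average treatment effect in a known, fully
observed acyclic graph with large finite alphabets, where the only assumption
on the mechanisms is overlap for the treatment. For a family of graphs, we
compute the exponent of the minimax sample complexity: it is a max-min of
mutual informations over the cone of almost entropic vectors. Together with
a theorem of Yashfe on this cone, the formula implies that no algorithm
decides whether adjusting for the parents of the treatment achieves the
optimal exponent.
\end{abstract}

\section{Introduction}

Graphical models have made the qualitative side of causal inference
algorithmic. Pearl's d-separation and do-calculus~\cite{Pearl} turn questions
about interventions into questions about paths, and an algorithm tells whether
an effect is identifiable~\cite{HV,SP}. De Lara, Chancelier and
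Heymann~\cite{DCH} recast d-separation as the disjointness of two closed sets,
so that a splitting of the conditioning set serves as a certificate. Such a
certificate validates an adjustment set, hence an estimator, whose cost grows
with the number of values of that set. One would like a quantitative
counterpart to this theory: a criterion which reads on the graph how much data
an effect requires.

In this paper, we show that no exact criterion of this kind exists, already in
the classical setting. The graph is known and acyclic, all variables are
observed, and the data are independent and identically distributed. Treatment
and outcome are binary, and the propensity score is bounded away from $0$
and~$1$. The mechanisms are otherwise arbitrary. Suppose that every variable
has either two or $k$ values, and that the treatment has $d$ parents, with $k$
values each. As $k\to\infty$, adjusting for these parents is consistent with
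$k^{d+\varepsilon}$ records, for every $\varepsilon>0$. We prove that
\emph{it is undecidable whether some estimator is uniformly consistent with
$k^{d-\varepsilon}$ records for some $\varepsilon>0$.}

Our main step is an exact formula for the exponent of a family of graphs that
we call ladders (Theorem~\ref{th:formula}). A ladder has one separation
certificate for each of its links, and the price of a certificate is
determined by a mutual information between covariates. The statistician can
select a certificate record by record. To make estimation hard, a law of the
covariates must therefore make all certificates expensive at once, and the
only obstacles to this are the inequalities satisfied by entropy.
Undecidability then follows from a recent preprint of Yashfe~\cite{Yashfe}.
Independently of that preprint, we obtain a single graph whose exponent is not
a piecewise linear function of the logarithmic sizes of the alphabets. This
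rules out formulas in terms of cuts or widths.

The closest earlier work is that of Zeng, Balakrishnan, Han and
Kennedy~\cite{ZBHK}, on a single covariate with $K$ values: $n\gg K$ records
are sufficient and $n\gg K/\log K$ are necessary. It quantifies the curse of
dimensionality of Robins and Ritov~\cite{RR}. Finite sample upper bounds are
known for graphs with bounded in-degree and bounded confounded components,
under strong positivity~\cite{BGKRV}, and for given adjustment
sets~\cite{CSBS}. Graphical algorithms do find the cheapest adjustment
set~\cite{ZLT} and, without hidden variables, the one with the least asymptotic
variance~\cite{RS}. We know of no earlier link between the minimax problem and
entropy inequalities. Our encoding of an entropy vector into a graph is in the
spirit of the one of Chan and Grant for network coding~\cite{CG}. Other
borrowed tools are credited where they are used.

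We proceed as follows. Sect.~\ref{sec:background} gathers background and
defines the exponent. In Sect.~\ref{sec:results}, we state the formula for
ladders and derive the impossibility results. In Sect.~\ref{sec:proof}, we
prove the formula. Two technical lemmas are deferred to
Appendix~\ref{app:lemmas}.

\section{Sample complexity on a graph}
\label{sec:background}

In~\S\ref{ssec:background}, we recall what we need about separation and
entropy. In~\S\ref{ssec:exponent}, we set up the estimation problem.

\subsection{Background on separation and entropy}
\label{ssec:background}

We write $\ic{a,b}$ for the set of integers from $a$ to $b$. Logarithms are in
base~$2$.

\subsubsection{Graphs and splittings}

Graphs are finite, directed and acyclic. The set of vertices is~$\cV$, and
$\pa(v)$ is the set of parents of~$v$. For $W\subset\cV$, the
\emph{$W$-closure} of $S\subset\cV$ is the smallest superset of~$S$ which
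contains $\pa(v)\setminus W$ whenever it contains~$v$. By~\cite{DCH}, two
disjoint sets $S,S'\subset\cV\setminus W$ are d-separated by~$W$ if and only if
there is a splitting $W=W_S\sqcup W_{S'}$ such that $S\cup W_S$ and
$S'\cup W_{S'}$ have disjoint $W$-closures.

\subsubsection{Entropy vectors}

Let $N$ be a finite set. The \emph{entropy vector} of a family
$(\xi_v)_{v\in N}$ of finite-valued random variables maps each $S\subset N$ to
the Shannon entropy of~$\xi_S$. A limit of entropy vectors is called
\emph{almost entropic}. These limits form a closed convex
cone~$\Cone{N}$~\cite{ZY97}. Every $h\in\Cone{N}$ is a \emph{polymatroid}: it
is nondecreasing, submodular and zero on the empty set. For $A,B\subset N$, not
necessarily disjoint, we set
\[
  I_h(A;B)=h(A)+h(B)-h(A\cup B),
\]
so that $0\le I_h(A;B)\le h(A)$. The two following results are used only in
Corollaries~\ref{cor:undecidable} and~\ref{cor:nonlinear}.
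\begin{itemize}
\item[(Y)] (Yashfe~\cite{Yashfe}) No algorithm decides, given a finite
  set~$\Omega$ and an integer-valued function~$h$ on its subsets, whether
  $h\in\Cone{\Omega}$.
\item[(M)] (Mat\'u\v{s}~\cite{Matus}) If $\Omega$ has four elements, the cone
  $\Cone{\Omega}$ is not polyhedral.
\end{itemize}

\subsection{The exponent of a treatment effect}
\label{ssec:exponent}

We fix $\delta\in(0,1/2)$ throughout. Consider a graph with two distinguished
vertices, the \emph{treatment}~$T$ and the \emph{outcome}~$Y\notin\pa(T)$.
Every vertex has a \emph{weight} $\alpha_v\ge0$, with $\alpha_T=\alpha_Y=0$,
and we set $\alpha(S)=\sum_{v\in S}\alpha_v$. For an integer $k\ge2$, the
variable $X_v$ takes its values in a set~$\XX_v$ with
$\max\{2,\lfloor k^{\alpha_v}\rfloor\}$ elements. A vertex of weight zero is
called a \emph{bit}, and its values are $0$ and~$1$. When a vertex is named by
a capital letter, the same letter denotes its variable.

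A \emph{network}~$P$ is a family of conditional probability tables
$P(x_v\mid x_{\pa(v)})$, $v\in\cV$. Their product is the law of a
\emph{record} $(X_v)_{v\in\cV}$. We denote by $\cP_k$ the set of all networks
which satisfy the \emph{overlap} condition
\begin{equation}
  \delta\le P(T=1\mid x_{\pa(T)})\le1-\delta
  \qquad\text{for all } x_{\pa(T)}.
  \label{eq:overlap}
\end{equation}
Let $\psi_t(P)$ be the probability of $Y=1$ when the table of~$T$ is replaced
by the constant~$t$. The \emph{average treatment effect} is
$\tau(P)=\psi_1(P)-\psi_0(P)$.

\begin{definition}
The minimax risk and the \emph{sample complexity exponent} are
\[
  \Risk_k(n)=\inf_{\hat\tau}\,\sup_{P\in\cP_k}\EE_P\,|\hat\tau-\tau(P)|,
  \qquad
  s^\star=\inf\Big\{s\ge0 : \lim_{k\to\infty}\Risk_k(\lceil k^s\rceil)=0\Big\},
\]
where $\hat\tau$ ranges over all functions of $n$ independent records.
\end{definition}

The risk of a given estimator is continuous in the tables. Hence, nothing
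changes if all tables are required to be strictly positive.

The effect is identified by adjustment for~$\pa(T)$. If $\pa(T)$ has $K$
configurations, the plug-in estimator has mean squared error $O(K^2/n^2+1/n)$,
uniformly under~\eqref{eq:overlap} \cite[Theorem~1]{ZBHK}. Therefore, for
every graph,
\begin{equation}
  s^\star\le\alpha\big(\pa(T)\big).
  \label{eq:parents}
\end{equation}

\section{Optimality of adjustment and almost entropic vectors}
\label{sec:results}

In~\S\ref{ssec:ladder}, we introduce ladders and give their exponent.
In~\S\ref{ssec:undecidable}, we show that equality in~\eqref{eq:parents} can
express membership in the almost entropic cone.

\subsection{The exponent of a ladder}
\label{ssec:ladder}

\begin{definition}[Ladder]
Let $N$ be a nonempty finite set, and let $(A_j,B_j)$, $j\in\ic{1,m}$, be
$m\ge1$ pairs of subsets of~$N$, called \emph{links}. The corresponding
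\emph{ladder} has the following vertices:
\begin{itemize}
\item the \emph{core}~$N$, totally ordered, each core vertex having all the
  earlier ones as parents;
\item the \emph{pads} $Z_1,\dots,Z_m$, with $\pa(Z_j)=A_j$;
\item the \emph{couplers} $U_1,\dots,U_{m-1}$, which have no parents;
\item for $j\in\ic{1,m}$, a bit $L_j$ with parents $A_j\cup\{Z_j,U_{j-1}\}$
  and a bit $R_j$ with parents $B_j\cup\{Z_j,U_j\}$, where $U_0$ and $U_m$
  are omitted.
\end{itemize}
The treatment is $T=L_1$. The outcome is $Y=R_m$, and it has all the other bits
as additional parents. We write $\rho_j$ for the weight of~$Z_j$. The weights
are \emph{admissible} if they are positive on the core, if
$\rho_j\ge\alpha(N)$ for all~$j$, and if every coupler has weight at least
$\rho_1+\alpha(A_1)$.
\end{definition}

Leaving aside the core and the additional edges into~$Y$, a ladder is the path
\[
  T=L_1\leftarrow Z_1\rightarrow R_1\leftarrow U_1\rightarrow L_2
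  \leftarrow Z_2\rightarrow\ \cdots\ \leftarrow Z_m\rightarrow R_m=Y .
\]

\begin{theorem}
\label{th:formula}
For a ladder with admissible weights, the exponent $s^\star$ is equal to
\begin{equation}
  \sigma=\max_{\substack{h\in\Cone{N}\\ h(\{v\})\le\alpha_v\ \forall v\in N}}\
  \min_{j\in\ic{1,m}}\ \big(\rho_j+I_h(A_j;B_j)\big).
  \label{eq:sigma}
\end{equation}
More precisely, as $k\to\infty$, $\Risk_k(\lceil k^s\rceil)$ tends to zero if
$s>\sigma$, and has a positive lower limit if $0\le s<\sigma$.
\end{theorem}

The theorem is the conjunction of the postponed
Propositions~\ref{pr:upper} and~\ref{pr:lower}. The maximum
in~\eqref{eq:sigma} is over a nonempty compact set, and we have
\begin{equation}
  \alpha(N)\le\sigma\le\rho_1+\alpha(A_1)=\alpha\big(\pa(T)\big).
  \label{eq:range}
\end{equation}

\begin{example}
Let $N=\{1,2\}$, with unit weights. Take the links $(N,N)$ and
$(\{1\},\{2\})$, with $\rho_1=2$, $\rho_2=3$ and a coupler of weight~$4$. The
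parents of~$T$ have $k^4$ configurations. The two terms in~\eqref{eq:sigma} are
$2+h(N)$ and $3+I_h(\{1\};\{2\})$. Each of them can reach~$4$, but their sum is
at most~$7$. Both equal $7/2$ when the two core variables are uniform and share
half of their digits. Hence $s^\star=7/2$.
\end{example}

\subsection{Undecidability}
\label{ssec:undecidable}

\begin{theorem}
\label{th:reduction}
From a nonempty finite set~$\Omega$, one can construct a ladder~$G_\Omega$ with
the following property. Let $h$ be a function on the subsets of~$\Omega$, zero
on~$\emptyset$ and positive elsewhere. Then there are admissible weights, given
by fixed explicit linear forms in~$h$ with integer coefficients, for which
\[
  s^\star=\alpha\big(\pa(T)\big)\iff h\in\Cone{\Omega}.
\]
\end{theorem}

\begin{proof}
The core has one vertex $v_S$, of weight $h(S)$, for each nonempty
$S\subset\Omega$. We write $N_S=\{v_{\{i\}}:i\in S\}$. The links, in any order,
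are
\begin{equation}
  \big(\{v_S\},N_S\big)\quad\text{and}\quad\big(\{v_{\{i\}}\},\{v_S\}\big),
  \qquad \emptyset\ne S\subset\Omega,\ i\in S.
  \label{eq:links}
\end{equation}
We set $d=2\alpha(N)$ and $\rho_j=d-\alpha(A_j)$, and we give the couplers the
weight~$d$. These weights are admissible, and $\alpha(\pa(T))=d$.

Any $g$ which is feasible in~\eqref{eq:sigma} satisfies
$I_g(A_j;B_j)\le g(A_j)\le\alpha(A_j)$. By Theorem~\ref{th:formula}, we thus
have $s^\star=d$ if and only if some feasible~$g$ satisfies
\begin{equation}
  g(A_j)=\alpha(A_j)\quad\text{and}\quad g(A_j\cup B_j)=g(B_j)
  \qquad\text{for all } j.
  \label{eq:tight}
\end{equation}

\noindent$\bullet$ Suppose that \eqref{eq:tight} holds. The first link
in~\eqref{eq:links} gives $g(\{v_S\})=h(S)$ and $g(N_S\cup\{v_S\})=g(N_S)$. The
other links give $g(N_S\cup\{v_S\})=g(\{v_S\})$, by submodularity. Hence
$h(S)=g(N_S)$ for all~$S$. So $h$ is the restriction of~$g$ to~$N_\Omega$, and
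it is almost entropic.

\noindent$\bullet$ Suppose that $h\in\Cone{\Omega}$. For $A\subset N$, we set
$g(A)=h(\bigcup_{v_S\in A}S)$. If $h$ is the entropy vector of
$(\xi_i)_{i\in\Omega}$, then $g$ is that of the family $(\xi_S)_S$. By passing
to the limit, we get $g\in\Cone{N}$ in general. This $g$ is feasible and
satisfies~\eqref{eq:tight}.
\end{proof}

\begin{corollary}
\label{cor:undecidable}
Consider graphs in which each vertex has weight $0$ or~$1$, that is, has two or
$k$ values, and in which all the parents of~$T$ have weight~$1$. No algorithm
decides, given such a graph, whether $s^\star=|\pa(T)|$ or
$s^\star<|\pa(T)|$.
\end{corollary}

\begin{proof}
We reduce the problem in~(Y) to this one. If $h$ is not a polymatroid, it is
not almost entropic. Otherwise, we delete the elements~$i$ with $h(\{i\})=0$.
They do not influence the values of~$h$, so the answer is unchanged, and it is
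positive if no element remains. We may thus assume that
Theorem~\ref{th:reduction} applies, and it yields integer weights.

We replace each vertex of weight $w\ge1$ by a group of $w$ vertices of
weight~$1$, joined by a complete acyclic graph. We replace each edge by all the
edges from the first group to the second. Since any law on a group factorizes
by the chain rule, the possible laws of a record and their effects are
unchanged. Hence so is~$s^\star$, and $T$ now has $\alpha(\pa(T))$ parents.
\end{proof}

A set is \emph{semilinear} if it is a finite Boolean combination of
half-spaces, and a function is semilinear if its graph is. This covers every
expression built from linear forms in the weights by finitely many sums, minima
and maxima, such as the weight of a minimum cut.

\begin{corollary}
\label{cor:nonlinear}
If $\Omega$ has four elements, the exponent of the ladder~$G_\Omega$ is not a
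semilinear function of its admissible weights.
\end{corollary}

\begin{proof}
Otherwise, by Theorem~\ref{th:reduction}, the elements of~$\Cone{\Omega}$ which
are positive on nonempty sets would form a semilinear set. This set is dense
in~$\Cone{\Omega}$, as one sees by adding small multiples of $S\mapsto|S|$. So
$\Cone{\Omega}$ would be closed, convex and semilinear, hence polyhedral, in
contradiction with~(M).
\end{proof}

Zhang and Yeung~\cite{ZY98} found a polymatroid on four elements which is not
almost entropic. For the corresponding weights, some estimator beats adjustment
for the parents by a power of~$k$. Shannon's inequalities alone do not reveal
this gain, since the maximum in~\eqref{eq:sigma}, taken over all polymatroids,
equals $\alpha(\pa(T))$.

\section{Proof of the formula for ladders}
\label{sec:proof}

We prove the upper bound in~\S\ref{ssec:upper} and the lower bound
in~\S\ref{ssec:lower}. A ladder with admissible weights is fixed. We write
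$X=X_N$ for the value of the core and $\XX$ for its range. We take $k$ so large
that $|\XX_v|\le k^{\alpha_v}$ whenever $\alpha_v>0$. For a law~$p$ on~$\XX$,
marginal probabilities are written $p(x_S)$.

\subsection{Upper bound}
\label{ssec:upper}

\subsubsection{One certificate for each link}

Let $V_j=(R_1,L_2,\dots,R_{j-1},L_j)$ be the list of the bits which lie
strictly between $T$ and~$Z_j$ on the path; $V_1$ is empty. Let $W_j$ consist
of the core, of~$Z_j$ and of these bits. Remove the edge $T\to Y$. The
$W_j$-closure of~$\{Y\}$ is then the part of the path to the right of~$Z_j$,
and the $W_j$-closure of $\{T\}\cup W_j$ is its complement. The splitting
$W_j\sqcup\emptyset$ thus certifies that $W_j$ is an adjustment set.

We need an explicit form of this fact. We define, from the tables,
\begin{align*}
  \ell_{j,t,v}(x,z)&=P(T=t,\,V_j=v\mid X=x,\,Z_j=z),\\
  r_{j,v}(x,z)&=P(Y=1\mid X=x,\,Z_j=z,\,T=1,\,V_j=v).
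\end{align*}
The first function involves only tables to the left of~$Z_j$, and the second
only tables to its right. In particular, $r_{j,v}(x,z)$ is also the probability
of $Y=1$ given $X=x$, $Z_j=z$, $V_j=v$ when $T$ is set to~$1$. Moreover, we
have
\begin{subequations}
\begin{align}
  \ell_{j,t,v}(x,z)&=\EE_\theta\big[\lambda(x,\theta)\,f(x_{A_j},z,\theta)\big],
  \label{eq:left}\\
  r_{j,v}(x,z)&=2\,\EE_{\theta'}\big[\nu(x,\theta')\,g(x_{B_j},z,\theta')\big].
  \label{eq:right}
\end{align}
\end{subequations}
Here, the functions $\lambda,f,\nu,g$ take values in $[0,1]$ and depend on the
indices, and the laws of $\theta,\theta'$ do not depend on~$(x,z)$.

For~\eqref{eq:left}, take $\theta=U_{j-1}$. Let $f$ be given by the table
of~$L_j$, and let $\lambda$ be the probability of the earlier bits given $X$
and~$U_{j-1}$. If $j=1$, take $\lambda=1$. For~\eqref{eq:right} with $j<m$, let
$\theta'$ consist of~$U_j$ and of a fair coin which enumerates the two values
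of~$R_j$. Let $g$ be given by the table of~$R_j$, and let $\nu$ be the
probability of $Y=1$ given $X$, $U_j$ and the bits up to~$R_j$. If $j=m$, take
for~$g$ the table of~$Y$, and $\nu=1/2$.

\subsubsection{The estimator}

We fix $s'>\sigma$ and $\varepsilon\in(0,1)$. We set
\[
  \cJ=\{j:\rho_j\le s'\},\qquad
  D_j=k^{s'-\rho_j}\ge1,\qquad
  J_j=\lceil6\Lambda D_j/\varepsilon^2\rceil\qquad(j\in\cJ),
\]
where $\Lambda$ depends only on $m$ and~$\varepsilon$, and is given by
Lemma~\ref{le:regression} below. For $j\in\cJ$, let $\cM_j$ be the set of
functions on $\XX\times\XX_{Z_j}$ of the form
\begin{equation}
  \min\Big\{1,\ \frac1{J_j}\sum_{i=1}^{J_j}K_i(x)\,G_i(z)\Big\},
  \qquad K_i:\XX\to\ic{0,J_j},\quad G_i:\XX_{Z_j}\to\{0,1\}.
  \label{eq:lowrank}
\end{equation}
Let $\cM$ be the set of functions of a record of the form
\begin{equation}
  \mu=\sum_{j\in\cJ}\sum_v\one\{\iota(X)=j,\ V_j=v\}\,\mu_{j,v}(X,Z_j),
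  \qquad \iota:\XX\to\cJ\cup\{0\},\quad\mu_{j,v}\in\cM_j.
  \label{eq:assemble}
\end{equation}
The map $\iota$ selects a certificate for each record. Both $|\XX|$ and
$|\XX_{Z_j}|$ are at most $k^{\rho_j}$, and $|\XX|\le k^{s'}$
by~\eqref{eq:range}. Counting the choices, we get, for fixed~$\varepsilon$,
\begin{equation}
  \log|\cM|=O(k^{s'}\log k).
  \label{eq:size}
\end{equation}

\begin{proposition}
\label{pr:upper}
If $s>\sigma$, then $\Risk_k(\lceil k^s\rceil)\to0$.
\end{proposition}

\begin{proof}
By symmetry between the two values of~$T$, it is enough to estimate~$\psi_1$.
We take $s'\in(\sigma,s)$ and use a minimum distance estimator, in the manner
of Yatracos~\cite{Yatracos}. Let $\Phi$ consist of the indicators of all events
determined by~$X$, of the functions $\mu\in\cM$, and of the functions
$T(Y-\mu')\sign(\mu-\mu')$ with $\mu,\mu'\in\cM$. All are bounded by~$1$ in
absolute value, and $\log|\Phi|=O(k^{s'}\log k)$ by~\eqref{eq:size}. We set
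\[
  \Delta(P,P')=\max_{\phi\in\Phi}|\EE_P\phi-\EE_{P'}\phi|.
\]
We claim that, for large~$k$ and for a constant $c$ depending only on $m$
and~$\delta$,
\begin{equation}
  |\psi_1(P)-\psi_1(P')|\le c\,\big(\varepsilon+\Delta(P,P')\big)
  \qquad\text{for all }P,P'\in\cP_k.
  \label{eq:stability}
\end{equation}

First, suppose that $P$ and $P'$ give the same law to the core. Take $\mu,\mu'$
from the postponed Lemma~\ref{le:regression}, and let $\phi=\sign(\mu-\mu')$.
The function $\mu-\mu'$ involves neither $T$ nor its only proper
descendant~$Y$. Hence, by~\eqref{eq:overlap},
\begin{align*}
  \delta\,\EE_P|\mu-\mu'|\le\EE_P\big[T|\mu-\mu'|\big]
  &=\EE_P[T(Y-\mu')\phi]-\EE_P[T(Y-\mu)\phi]\\
  &\le\Delta(P,P')+2c_0\varepsilon.
\end{align*}
We obtain~\eqref{eq:stability} by comparing successively $\psi_1(P)$,
$\EE_P\mu$, $\EE_P\mu'$, $\EE_{P'}\mu'$ and $\psi_1(P')$.

Second, in the general case, the two laws of the core are within $\Delta(P,P')$
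in total variation. Let $P''$ be $P'$ with its core tables replaced by those
of~$P$. As the core contains the parents of its vertices, we have
$|\psi_1(P')-\psi_1(P'')|\le\Delta(P,P')$ and
$\Delta(P,P'')\le3\Delta(P,P')$. The first case, applied to $P$ and~$P''$,
gives~\eqref{eq:stability}.

Finally, let $P_n$ be the empirical law of the records, and let $\hat P$
minimize $\Delta(P_n,\cdot)$ over the compact set~$\cP_k$. Then
$\Delta(P,\hat P)\le2\Delta(P,P_n)$. By Hoeffding's maximal inequality,
\[
  \EE_P\,\Delta(P,P_n)=O\big(\sqrt{\log|\Phi|/n}\,\big),
\]
which tends to zero, uniformly in~$P$, for $n=\lceil k^s\rceil$. So the worst
risk of $\psi_1(\hat P)$ has upper limit at most $c\,\varepsilon$, and
$\varepsilon$ is arbitrary.
\end{proof}

It remains to establish Lemma~\ref{le:regression}. We first show that most
records have a cheap certificate; this is where the almost entropic cone
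enters. Given a law~$p$ on~$\XX$, we say that a link $j\in\cJ$ is \emph{weak}
at~$x$ if
\begin{equation}
  p(x_{A_j\cup B_j})\le D_j\,p(x_{A_j})\,p(x_{B_j}).
  \label{eq:weak}
\end{equation}
Let $\iota_p(x)$ be the first weak link at~$x$, or $0$ if there is none.

\begin{lemma}
\label{le:weak}
For every law $p$ on $\XX$, we have $p(\iota_p=0)\le k^{-(s'-\sigma)/2}$.
\end{lemma}

\begin{proof}
Let $p_0=p(\iota_p=0)$, which we may assume positive. Let $\tilde p$ be the law
$p$ conditioned on $\iota_p=0$, and let $H$ be its entropy vector. For
$S\subset N$, we have
\[
  \EE_{\tilde p}[-\log p(X_S)]-\log(1/p_0)\ \le\ H(S)\ \le\
  \EE_{\tilde p}[-\log p(X_S)].
\]
The first inequality holds because $\tilde p(x_S)\le p(x_S)/p_0$, and the
second is Gibbs' inequality. For $j\in\cJ$, Inequality~\eqref{eq:weak} fails
on the support of~$\tilde p$, so that
\[
  I_H(A_j;B_j)\ge\log D_j-2\log(1/p_0).
\]
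The vector $h=H/\log k$ is feasible in~\eqref{eq:sigma}, and it satisfies
\[
  \rho_j+I_h(A_j;B_j)\ge s'-\frac{2\log(1/p_0)}{\log k}
\]
for $j\in\cJ$. This also holds for $j\notin\cJ$, since then $\rho_j>s'$. Hence,
the right-hand side is at most~$\sigma$, which is the assertion.
\end{proof}

\begin{lemma}
\label{le:regression}
There are $\Lambda=\Lambda(m,\varepsilon)$ and $c_0=c_0(m)$ such that the
following holds for large~$k$. If $P,P'\in\cP_k$ give the same law~$p$ to the
core, there are $\mu,\mu'\in\cM$ such that, with $\phi=\sign(\mu-\mu')$,
\[
  |\psi_1(P)-\EE_P\mu|\le c_0\varepsilon,\qquad
  |\EE_P[T(Y-\mu)\phi]|\le c_0\varepsilon,
\]
and such that the same bounds hold for $(P',\mu')$, with the same~$\phi$.
\end{lemma}

\begin{proof}
The proof has three steps. The first two use Maurey's sampling
argument~\cite{Pisier}.

\medskip\noindent$\bullet$ \emph{The left side sees the core through $x_{A_j}$
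and a label with boundedly many values.} Fix $(j,t,v)$ and one of the two
networks. In~\eqref{eq:left}, replace the expectation by an average over
$\lceil\varepsilon^{-2}\rceil$ independent copies $\theta_i$ of~$\theta$. At
every $(x,z)$, the variance is at most~$\varepsilon^2$. So some choice of
the~$\theta_i$ gives an error at most~$\varepsilon$ in~$L^1$, for the law of
$(X,Z_j)$ in this network. Then, round each $\lambda(x,\theta_i)$ down to a
multiple of~$\varepsilon$.

Let the label $\beta(x)$ list $\iota_p(x)$ and these rounded values, for all
$(j,t,v)$ and for both networks. It takes at most $\Lambda(m,\varepsilon)$
values. In each network, $\ell_{j,t,v}$ is within $2\varepsilon$, in~$L^1$, of
a function $\tilde\ell_{j,t,v}$ of $(\beta(x),x_{A_j},z)$.

\medskip\noindent$\bullet$ \emph{Across a weak link, the regression has low
rank.} We now work with~$P$; the argument for~$P'$ is the same, with the
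same~$\beta$. Fix $j\in\cJ$ and~$v$, and write $A,B,D,J$ for
$A_j,B_j,D_j,J_j$. A \emph{cell} is a level set~$\gamma$ of the map
$x\mapsto(\beta(x),x_A)$ which has positive probability and on which
$\iota_p=j$. If $a$ is the value of $x_A$ on~$\gamma$, we set
$w(\gamma)=p(\gamma)/p(a)\le1$. At most $\Lambda$ cells have the same~$a$,
whence
\begin{equation}
  \sum_\gamma p(\gamma)/w(\gamma)\le\Lambda.
  \label{eq:cells}
\end{equation}
For $x$ in the cell $\gamma$, we set
\[
  \bar r_{j,v}(x,z)=\frac1{p(\gamma)}\sum_{x'\in\gamma}p(x')\,r_{j,v}(x',z).
\]
The law of $Z_j$ given $X$ depends only on~$X_A$. Hence, on the event
$\iota_p(X)=j$,
\begin{equation}
  \bar r_{j,v}(X,Z_j)=\EE_P\big[r_{j,v}(X,Z_j)\ \big|\ \beta(X),X_A,Z_j\big].
  \label{eq:projection}
\end{equation}

Let $b$ be distributed as $X_B$, independently of~$\theta'$.
By~\eqref{eq:right}, for $x\in\gamma$, we have
\[
  \bar r_{j,v}(x,z)=\EE_{b,\theta'}\big[K(\gamma,b,\theta')\,g(b,z,\theta')\big],
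  \quad
  K(\gamma,b,\theta')=\frac{2}{p(\gamma)\,p(b)}
  \sum_{x'\in\gamma,\ x'_B=b}p(x')\,\nu(x',\theta').
\]
The mean of $K(\gamma,b,\theta')$ is at most~$2$. If the last sum is not empty,
then \eqref{eq:weak} holds at any of its points~$x'$, so the sum is at most
$D\,p(a)p(b)$. Therefore $0\le K\le2D/w(\gamma)$.

Draw $J$ independent copies $(b_i,\theta'_i)$ of $(b,\theta')$. Round each
$K(\gamma,b_i,\theta'_i)$ at random to a neighbouring integer $K_i(\gamma)$,
and each $g(b_i,z,\theta'_i)$ to $G_i(z)\in\{0,1\}$, independently and without
bias. For given $\gamma$ and~$z$, the $J$ products $K_i(\gamma)G_i(z)$ are
independent. Their mean is $\bar r_{j,v}(x,z)$, $x\in\gamma$, and their second
moment is at most $\EE[K^2+K]\le6D/w(\gamma)$. By~\eqref{eq:cells}, the squared
error of their average, integrated over the event $\iota_p(X)=j$, has
expectation at most $6D\Lambda/J\le\varepsilon^2$.

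We fix a draw which achieves this bound. We view $K_i$ as a function of~$x$,
equal to zero outside the cells. Truncating the average at~$1$ does not
increase the error. After that, truncating each $K_i$ at~$J$ has no effect. We
have obtained a function $\mu_{j,v}$ of the form~\eqref{eq:lowrank}, which
depends only on $(\beta(x),x_A,z)$, and such that
\begin{equation}
  \EE_P\big[\one\{\iota_p(X)=j\}\,|\mu_{j,v}-\bar r_{j,v}|(X,Z_j)\big]
  \le\varepsilon.
  \label{eq:approx}
\end{equation}

\medskip\noindent$\bullet$ \emph{Assembling the links.} We define $\mu$
by~\eqref{eq:assemble} with $\iota=\iota_p$. We define $r$ and $\bar r$ by the
same formula from the $r_{j,v}$ and the $\bar r_{j,v}$, and we let $\mu'$ be
the counterpart of~$\mu$ for~$P'$. Let $\chi$ be either $1$ or
$\phi=\sign(\mu-\mu')$. On the event $\{\iota_p(X)=j,V_j=v\}$, it is a function
$\chi_{j,v}$ of $(\beta(X),X_{A_j},Z_j)$. For $t\in\{0,1\}$, we have
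\[
  \EE_P\big[\one\{T=t\}\,\chi\,(r-\bar r)\big]
  =\sum_{j,v}\EE_P\big[\one\{\iota_p(X)=j\}\,\ell_{j,t,v}\,\chi_{j,v}\,
  (r_{j,v}-\bar r_{j,v})\big].
\]
By~\eqref{eq:projection}, each term vanishes when $\ell_{j,t,v}$ is replaced
by~$\tilde\ell_{j,t,v}$, so it is at most $2\varepsilon$ in absolute value.
There are at most $4^m$ pairs $(j,v)$. With~\eqref{eq:approx}, we get
\begin{equation}
  \big|\EE_P[\one\{T=t\}\,\chi\,(r-\mu)]\big|\le3\cdot4^m\varepsilon.
  \label{eq:balance}
\end{equation}
Setting $T$ to~$1$ does not change the law of the variables other than $T$
and~$Y$. The two interpretations of~$r_{j,v}$ therefore show that
$|\psi_1(P)-\EE_P r|$ and $|\EE_P[T(Y-r)\phi]|$ are both at most
$p(\iota_p=0)$. For large~$k$, this is at most~$\varepsilon$, by
Lemma~\ref{le:weak}. The first bound of the lemma now follows
from~\eqref{eq:balance} with $\chi=1$, summed over~$t$. The second follows
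from~\eqref{eq:balance} with $\chi=\phi$ and $t=1$.
\end{proof}

\subsection{Lower bound}
\label{ssec:lower}

We let consecutive bits share a key whose values are seldom repeated in the
sample. A random function of such a key acts almost as a hidden confounder.
Repetitions do occur when $n$ exceeds the square root of the number of values.
We neutralize them by matching moments, as is done for a single variable
in~\cite{WY,ZBHK}. With several keys, the moments are indexed by the following
objects.

Let $q=2m-1$. A \emph{pattern} is a finite set of points, each lying in one of
the layers $1,\dots,q$, together with a nonempty finite multiset of
\emph{factors}. A factor of type $i\in\ic{0,q}$ is attached to one point of
layer~$i$ and to one point of layer~$i+1$. As layers $0$ and $q+1$ do not
exist, a factor of type $0$ or~$q$ is attached to a single point. Every point
carries at least one factor. Patterns are considered up to isomorphism. We
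denote by~$\Pi_0$ the connected pattern with one point in each layer, one
factor of each type $1,\dots,q$, and no factor of type~$0$.

A \emph{system} consists of a probability~$\pi$ on a finite set~$\Theta$ of
colours and of real functions $f_0,\dots,f_q$, where $f_0,f_q$ are defined
on~$\Theta$ and the others on~$\Theta^2$. Colour the points of a pattern~$\Pi$
independently according to~$\pi$, and let each factor of type~$i$ take the
value of~$f_i$ at the colours of its points. The \emph{density} $t(\Pi)$ is the
expected product of these values. It is multiplicative over the connected
components of~$\Pi$.

\begin{proposition}
\label{pr:lower}
If $0\le s<\sigma$, then $\liminf_{k\to\infty}\Risk_k(\lceil k^s\rceil)>0$.
\end{proposition}

\begin{proof}
We fix $s'\in(s,\sigma)$ and an integer~$M$ such that $Ms'>(M+1)s$. We set
$n=\lceil k^s\rceil$.

\medskip\noindent$\bullet$ \emph{Keys.} We give the core and the pads the
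tables of Lemma~\ref{le:keys} in Appendix~\ref{app:lemmas}, and we let the
couplers be uniform. We rename the bits $L_1,R_1,\dots,L_m,R_m$ as
$C_0,\dots,C_q$, and we define the keys
\[
  \kappa_{2j-1}=(X_{A_j},Z_j)\quad(1\le j\le m),\qquad
  \kappa_{2j}=U_j\quad(1\le j<m).
\]
By Lemma~\ref{le:keys}, the key $\kappa_i$ is almost surely a function of the
parents of~$C_{i-1}$, and also a function of the parents of~$C_i$; neither
function involves a bit. By the same lemma and by~\eqref{eq:range}, every value
of every key has probability at most~$k^{-s'}$, for large~$k$.

\medskip\noindent$\bullet$ \emph{Two priors.} Lemma~\ref{le:patterns} provides
two systems, with values in $(\delta,1-\delta)$, whose densities differ by some
$\tau_0>0$ on~$\Pi_0$ and agree on every other connected pattern with at most
$M(q+1)$ factors. They do not depend on~$k$.

Each system defines a random network in~$\cP_k$, as follows. For each~$i$, we
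give independent colours, of law~$\pi$, to the possible values of~$\kappa_i$.
This colouring is drawn once, for all records. Writing $\theta_i$ for the
colour of~$\kappa_i$, we let the probability of $C_i=1$, given its parents, be
\[
  f_0(\theta_1)\ \text{ if } i=0,\qquad
  f_i(\theta_i,\theta_{i+1})\ \text{ if } 0<i<q,\qquad
  f_q(\theta_q)\,C_0\cdots C_{q-1}\ \text{ if } i=q.
\]
Then $\psi_0=0$, and the prior mean of $\tau=\psi_1$ is $t(\Pi_0)$.

\medskip\noindent$\bullet$ \emph{Clusters are small.} Say that two records are
tied if some key $\kappa_i$ has the same value in both. The connected
components of this relation are called clusters. A cluster with more than $M$
records contains a tree of ties on $M+1$ records. A fresh record is tied to a
given one with probability at most $qk^{-s'}$. By removing leaves one at a
time, we see that the probability $\eta_k$ that such a tree exists satisfies
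\[
  \eta_k\le n^{M+1}(M+1)^{M-1}\big(qk^{-s'}\big)^M\longrightarrow0.
\]

\medskip\noindent$\bullet$ \emph{Small clusters do not separate the priors.}
The core, the pads and the couplers of the $n$ records have the same law under
both priors, and they are independent of the colouring. We condition on them,
and we suppose that all clusters have at most $M$ records. Distinct clusters
use the colours of distinct key values, so their bits are independent. The law
of the bits of one cluster is determined by the expectations of the products of
subfamilies of these bits.

In any record, $Y=1$ forces all the other bits to equal~$1$. We may therefore
assume that a subfamily which contains the bit~$Y$ of a record contains all the
bits of this record. The expectation of the product is then the density of a
pattern with at most $M(q+1)$ factors: its factors are the selected bits, and
its points are the key values which they read. In this pattern, every factor of
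type~$q$ is connected, through its own record, to a factor of type~$0$. So no
connected component is~$\Pi_0$, and the two systems give the same density.

Thus, the laws of the sample under the two priors are within $\eta_k$ in total
variation. Let $\hat\tau$ be an estimator, which we may take with values
in~$[-1,1]$. Its two prior means differ by at most $2\eta_k$, whereas those
of~$\tau$ differ by~$\tau_0$. Under one of the priors, the mean of
$|\hat\tau-\tau|$ is therefore at least $\tau_0/2-\eta_k$.
\end{proof}

\section{Conclusion}

A splitting certifies that an adjustment set is valid. Whether adjustment is
statistically optimal is a question of a different nature. For fully observed
acyclic graphs, with overlap for the treatment and arbitrary mechanisms
elsewhere, it contains the recognition of almost entropic vectors, and it is
undecidable.

Three limits should be kept in mind. The formula~\eqref{eq:sigma} is proved for
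ladders only, with an estimator that is not claimed to be computationally
efficient. Undecidability concerns the exact value of the exponent; we do not
know whether it can be approximated to arbitrary precision. Finally, the hard
instances use strongly dependent covariates, so our results do not cover models
which bound the likelihood ratios of every mechanism.

\appendix

\section{Technical lemmas}
\label{app:lemmas}

The first lemma uses Slepian--Wolf binning~\cite{SW}. For a single link, the
rate $\rho_j+I_h(A_j;B_j)$ is a case of the common randomness capacity of
Ahlswede and Csisz\'ar~\cite{AC}. As we are free to choose the law of the core,
we can remove all decoding errors.

\begin{lemma}
\label{le:keys}
Consider a ladder with admissible weights, and let $s'<\sigma$. For all
large~$k$, there are tables for the core and the pads such that, for every~$j$,
\begin{enumerate}
\item $X_{A_j}$ is almost surely a function of $(X_{B_j},Z_j)$;
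\item every value of $(X_{A_j},Z_j)$ has probability at most $k^{-s'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We multiply a maximizer in~\eqref{eq:sigma} by a number slightly smaller
than~$1$, and we approximate the result by the entropy vector~$H$ of a family
$(\xi_v)_{v\in N}$. Since $\alpha_v>0$ on the core and $\rho_j\ge\alpha(N)$, we
can arrange that, for some $\eta>0$ and for all $v\in N$ and all~$j$,
\begin{equation}
  H(\{v\})+\eta<\alpha_v,\qquad H(N)+2\eta<\rho_j,\qquad
  \rho_j+I_H(A_j;B_j)-3\eta>s'.
  \label{eq:slack}
\end{equation}
Let $u=\lfloor\log k\rfloor$, and let $\Xi=(\Xi_v)_{v\in N}$ consist of $u$
independent copies of~$\xi$. A value~$x$ of~$\Xi$ is \emph{typical} if
\[
  2^{-u(H(S)+\eta)}\le\Pr(\Xi_S=x_S)\le2^{-u(H(S)-\eta)}
  \qquad\text{for all } S\subset N.
\]
By the law of large numbers, $\Xi$ is typical with probability at least $3/4$
for large~$k$. Among typical values, $x_v$ takes at most
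$2^{u(H(\{v\})+\eta)}\le k^{\alpha_v}$ values, which we identify with elements
of~$\XX_v$. Among typical values with a given $x_{B_j}$, the number of values
of $x_{A_j}$ is at most
\[
  Q_j=2^{u(H(A_j\cup B_j)-H(B_j)+2\eta)}.
\]

Let $F_j$ be a uniformly random map from the values of $\Xi_{A_j}$ to a set
with $\lceil4mQ_j\rceil$ elements. A typical $x$ is \emph{good} if, for
every~$j$, each typical~$x'$ with $x'_{B_j}=x_{B_j}$ and
$F_j(x'_{A_j})=F_j(x_{A_j})$ satisfies $x'_{A_j}=x_{A_j}$. By the union bound,
each typical~$x$ is good with probability at least $3/4$. Hence, we can fix the
maps~$F_j$ so that $\Xi$ is good with probability at least $1/2$.

We give the core the law of~$\Xi$ conditioned on being good; this is possible
because the core is complete. We let $Z_j$ consist of $F_j(X_{A_j})$ and of an
independent uniform element of a set of size
$\lfloor|\XX_{Z_j}|/\lceil4mQ_j\rceil\rfloor$. By~\eqref{eq:slack}, this size
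tends to infinity. The first assertion holds by the definition of a good value.
Moreover, each value of $(X_{A_j},Z_j)$ has probability at most
\[
  2\cdot2^{-u(H(A_j)-\eta)}\cdot O\big(Q_jk^{-\rho_j}\big)
  =O\big(k^{-(\rho_j+I_H(A_j;B_j)-3\eta)}\big),
\]
and the second assertion follows from~\eqref{eq:slack}.
\end{proof}

The second lemma adapts the argument of Erd\H{o}s, Lov\'asz and
Spencer~\cite{ELS} on the independence of the densities of connected graphs.
Patterns and systems are defined in~\S\ref{ssec:lower}.

\begin{lemma}
\label{le:patterns}
Let $\Pi_0,\Pi_1,\dots,\Pi_e$ be pairwise nonisomorphic connected patterns.
There are two systems, whose functions take values in $(\delta,1-\delta)$, and
whose densities differ on~$\Pi_0$ and agree on $\Pi_1,\dots,\Pi_e$.
\end{lemma}

\begin{proof}
Let $n_i\ge1$ be the number of points of~$\Pi_i$. First, we take the uniform
probability on a set~$\Theta_0$ with $\max_in_i$ elements. The densities
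$t(\Pi_i)$ are then polynomials in the entries of $f=(f_0,\dots,f_q)$, and we
claim that they are linearly independent.

In a nontrivial linear combination, consider a pattern~$\Pi_i$ with the largest
number of points among those with a nonzero coefficient. An injective colouring
of~$\Pi_i$ contributes a monomial which involves $n_i$ distinct pairs (layer,
colour). A pattern with at most $n_i$ points can produce this monomial only if
its points are in bijection with these pairs, and it is then isomorphic
to~$\Pi_i$. So the monomial does not cancel, which proves the claim. Hence,
there are $f^{(0)},\dots,f^{(e)}$ such that the matrix $(t_{il})$ is
invertible, where $t_{il}$ is the density of~$\Pi_i$ for~$f^{(l)}$.

Second, let $\Theta$ be the disjoint union of $e+1$ copies of~$\Theta_0$ and of
one extra colour. Let $f$ equal $f^{(l)}$ when all its arguments lie in the
copy~$l$, and zero otherwise. Let $\pi$ spread a mass~$w_l$ uniformly on the
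copy~$l$, and give the remaining mass to the extra colour. Since $\Pi_i$ is
connected, we have
\[
  t(\Pi_i)=\sum_{l=0}^{e}w_l^{\,n_i}\,t_{il}.
\]
At $w_0=\dots=w_e=1/(e+2)$, the Jacobian matrix with respect to~$w$ is
$(t_{il})$ with its rows multiplied by positive numbers. It is thus invertible.

Finally, consider the polynomial map
$(\pi,f)\mapsto(t(\Pi_i))_{i\in\ic{0,e}}$, on the affine space where $\pi$ is
any vector indexed by~$\Theta$ with sum~$1$. Its differential is onto at one
point, hence on a dense set. We choose a point of this set at which $\pi$ is
positive and all the entries of~$f$ lie in $(\delta,1-\delta)$. By the
submersion theorem, there are points arbitrarily close to it at which
$t(\Pi_0)$ is different and the other densities are the same.
\end{proof}

\end{document}
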